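# Generating Population-Level Interventions for Black-Box Models under Overlap: Interleaved Greedy and the Price in Policy Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations can be turned into an intervention policy: a disjunction of short clauses that flips the prediction of many at-risk individuals. The G2I framework of Tian and Srivastava generates one clause per node and then selects greedily among them. We show that this can reach a vanishing fraction of the optimal coverage, even when effects are exactly additive. Interleaving the two stages gives a guarantee for every black-box model, at the price of a larger policy.

Suppose that each of $n$ atomic interventions inflates the probability of any event by a factor of at most $\kappa\ge2$, a condition known as overlap. Fix $M$, $k$, $\kappa$ and $\varepsilon$. With $O(n\log n)$ model evaluations, interleaved greedy comes within $\varepsilon$ of the coverage of every policy of $M$ clauses of length at most $k$. It returns at most $(4M\kappa^k/\varepsilon)^k$ clauses of length at most $k$.

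This growth is optimal for general interventions, up to a constant in the exponent. With $\tilde O(n^r)$ evaluations, $k\ge9r$ and $\varepsilon=1/32$, the necessary and sufficient number of clauses is $(M\kappa^k)^{\Theta(k/r)}$. When interventions assign independent discrete features, a second algorithm uses longer clauses and $\tilde O(n^2)$ evaluations, and its policy has total size polynomial in $Mk/\varepsilon$. For dependent binary features this is impossible. The constants in the evaluation counts are exponential in the fixed parameters.

**Keywords:** Global Counterfactuals, Intervention Design, Greedy Algorithms, Query Complexity.

## 1 Introduction

A prevention program can offer only a few interventions, and these must serve a varied population. Given a risk model, such as a graph neural network (GNN) on a peer network, the designer wants a short collection of actions that lowers as many predictions as possible. The method should also be simple enough to describe to the people who will use it.

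Tian and Srivastava [1] formulate this as budgeted coverage by a Disjunctive Normal Form (DNF). Their framework, G2I, runs one greedy search per node and a second greedy search over the resulting clauses. Three difficulties remain. (1) The guarantee for the second stage is relative to the clauses that the first stage produced, so it says nothing about the best policy. (2) The guarantee for the first stage needs the model to be nearly additive or nearly submodular, which is only tested on random samples. (3) Searching all clauses of length $k$ over $n$ interventions takes about $n^k$ evaluations.

We address these difficulties by changing the order of the two searches. Greedy coverage first selects interventions that bring people to safety. It then selects interventions that bring people *into the group already served*, and it repeats this for $k$ rounds in total. As in [1], coverage is evaluated one individual at a time. Our results are as follows.

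**Arbitrary Models.** Under overlap, this procedure matches any policy of $M$ clauses of length $k$, up to an additive error. It makes $O(n\log n)$ evaluations for fixed parameters. Its policy is larger, but the size does not depend on $n$ and the clause length does not increase (Theorem 3.3).

**Optimal Trade-off.** For general interventions under overlap, we determine how many clauses are needed with $\tilde O(n^r)$ evaluations, up to a constant in the exponent, when $k\ge9r$ and the error is $1/32$. Greedy with $r$ steps of lookahead attains this number (Corollary 3.4 and Theorem 4.1).

**Polynomial Budget for Independent Features.** For independent discrete features with no rare values, any DNF of $B$ literals can be matched within $\varepsilon$ by a DNF of $\mathrm{poly}(B/\varepsilon)$ literals. This takes $\tilde O(n^2)$ evaluations for fixed parameters, again for every model (Theorem 3.5). For dependent binary features, a budget exponential in $B$ can be necessary (Theorem 4.2).

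## 2 Background and Related Work

**Global Counterfactual Methods.** AReS [2], GCFExplainer [3], GLOBE-CE [4], GLANCE [5] and G2I [1] summarize recourse by a few shared actions. Where these methods have approximation guarantees, the guarantees concern selection from a generated pool of candidates. Kavouras et al. [5] observe that the best shared action need not be optimal for any individual, and they prove that selection is NP-hard. Chatzis et al. [6] compute optimal tree-shaped summaries by dynamic programming. Our question is how to compete with all short clauses without listing them.

**Explanations with Guarantees.** Blanc et al. [7] find an optimal counterfactual of size $k$ for one individual with $S^{O(k)}\log n$ queries, provided that the model is monotone with sensitivity $S$. Bassan et al. [8] show that certain global explanation objectives are submodular or supermodular although their local versions are not. Their objectives score a single set of features, whereas ours scores a collection of clauses.

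**Overlap and Backward Search.** Overlap is a form of the positivity condition of causal inference [9], and of pushforward concentrability in reinforcement learning [10]. Working backward from the goal follows Policy Search by Dynamic Programming [11]. Lemma 3.2 is an error-propagation argument of the kind used for that algorithm; see [12] and [13, Theorem 7.2]. Those analyses assume a given policy class that is complete or realizable. Here no class is given, and greedy coverage constructs a small one.

**Other Tools.** Theorem 3.5 combines the second-moment argument behind Khintchine's recurrence theorem [14] with noisy influences [15], used in the spirit of Kushilevitz and Mansour [16]. It also uses the branching on small hitting sets that is standard in parameterized algorithms. Theorem 4.2 adapts the classical lower bound for Simon's problem [17].

## 3 Method and Approximation Guarantees

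### 3.1 Predictive Backbone and Problem Formulation

An *individual* $x\in\mathcal X$ is a node together with everything that the model reads about it, such as its features and its neighborhood. The model is any measurable $f:\mathcal X\to[0,1]$. The *safe set* is $A=\{x:f(x)\le1/2\}$, and all other individuals are *at risk*. The population is a distribution $\mu$ from which we can draw independent samples.

An *atomic intervention* is a measurable map $a:\mathcal X\to\mathcal X$, and there are $n$ of them. A *clause* $c=(a_1,\dots,a_\ell)$ applies its interventions from left to right, and its length is $|c|=\ell$. It *covers* $x$ if $x\notin A$ and $c(x)\in A$. A *policy* $\Pi$ is a set of clauses. Its *cost* is $\sum_{c\in\Pi}|c|$. Its *coverage* $F(\Pi)$ is the probability that $x\sim\mu$ is covered by some clause of $\Pi$.

Let $\kappa(c)\in[1,\infty]$ be the least constant such that
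$$\mu(c^{-1}E)\le\kappa(c)\,\mu(E)\qquad\text{for all measurable }E.$$
The empty clause has $\kappa=1$. The *weight* of a clause and of a policy are
$$w(c)=\sum_{i=0}^{|c|-1}\kappa(a_1,\dots,a_i),\qquad w(\Pi)=\sum_{c\in\Pi}w(c).$$

The population has *$\kappa$-overlap* if $\kappa(a)\le\kappa$ for every atomic intervention $a$. We always take $\kappa\ge2$. Under this condition, $M$ clauses of length at most $k$ have weight at most $M(1+\kappa+\dots+\kappa^{k-1})\le M\kappa^k$.

Overlap does not require independence. Suppose that $a$ sets a discrete coordinate $x_j$ to the value $y$, and that $\Pr(x_j=y\mid x_{-j})\ge1/\kappa$. Then
$$\mu(a^{-1}E)=\mathbb E\,\mathbf 1_E(x_{-j},y)\le\kappa\,\mathbb E\big[\mathbf 1_E(x_{-j},y)\Pr(x_j=y\mid x_{-j})\big]\le\kappa\,\mu(E).$$
The coordinate may be a feature of the node, a feature of a neighbor, or the indicator of a tie. For example, take any population with binary features, and replace each feature by a fair bit independently with probability $p$. The result has $(2/p)$-overlap.

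### 3.2 Node-level Counterfactuals Are Not Enough

**Proposition 3.1.** *For every $d$ there is an instance with $2$-overlap and exactly additive effects with the following properties. One clause of length two covers every at-risk individual. The first stage of G2I finds a minimum counterfactual for each of them. Yet every policy of cost $B$ built from those counterfactuals covers at most a fraction $B/d$ of them.*

*Proof.* An individual has an immutable attribute $u$, uniform on $[d]$, and independent fair bits $x_1,\dots,x_d,y,y'$. An intervention sets one bit to $1$. Let
$$f=\tfrac12+\tfrac1{10}\big(\tfrac32-2x_u-y-y'\big).$$
Setting $y=y'=1$ makes everyone safe. Every at-risk individual has $x_u=0$. For such an individual, setting $x_u=1$ gives the unique largest reduction and flips the prediction. So the first stage produces only clauses of the form $x_j\to1$. Each of them covers a fraction $1/d$ of those at risk. ∎

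### 3.3 Interleaved Greedy

Let $\hat\mu$ be the empirical distribution of $N$ samples. Algorithm 1 builds lists $J_1,\dots,J_k$ of interventions and nested sets $R_0\subseteq\dots\subseteq R_k$ of individuals.

> **Algorithm 1: Interleaved Greedy**
>
> **Require:** clause length $k$, threshold $\eta$, cap $b$.
>
> 1. Set $R_0=A$.
> 2. For $t=1,\dots,k$, set $J_t=\emptyset$ and $R_t=R_{t-1}$. Then repeat the following while the lists hold fewer than $b$ entries in total.
>    - Find the intervention $a$ that maximizes the gain $\hat\mu(a^{-1}R_{t-1}\setminus R_t)$.
>    - If the gain is at most $\eta$, go to the next $t$.
>    - Otherwise add $a$ to $J_t$ and replace $R_t$ by $R_t\cup a^{-1}R_{t-1}$.
> 3. Return the policy $\hat\Pi$ of all clauses that take at most one entry from each of $J_k,J_{k-1},\dots,J_1$, in this order.

By induction, $R_t$ consists of $A$ and the individuals covered using only $J_t,\dots,J_1$. In particular $F(\hat\Pi)=\mu(R_k\setminus A)$. The policy has at most $\prod_t(1+|J_t|)\le L:=(1+b/k)^k$ clauses.

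Round $t$ only needs to know whether $x$ and each $a(x)$ lie in $R_{t-1}$, for every sample $x$. One run therefore makes at most $k(n+1)NL$ model evaluations.

### 3.4 Approximation Guarantees

Greedy may discard every intervention of the optimal policy. The next lemma shows that this costs little.

**Lemma 3.2.** *Suppose that $\mu(a^{-1}R_{t-1}\setminus R_t)\le\gamma$ for every intervention $a$ and every $1\le t\le k$. Then every clause $c$ of length $\ell\le k$ satisfies $\mu(c^{-1}A\setminus R_\ell)\le\gamma\,w(c)$.*

*Proof.* Let $x_0\in c^{-1}A\setminus R_\ell$ and put $x_i=a_i(x_{i-1})$. We have $x_0\notin R_\ell$ and $x_\ell\in R_0$. Hence there is $i<\ell$ with $x_i\notin R_{\ell-i}$ and $x_{i+1}\in R_{\ell-i-1}$. That is,
$$x_i\in a_{i+1}^{-1}R_{\ell-i-1}\setminus R_{\ell-i}.$$
This set has measure at most $\gamma$. So for each fixed $i$ the event has probability at most $\gamma\,\kappa(a_1,\dots,a_i)$. Summing over $i$ gives the claim. ∎

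**Theorem 3.3.** *Let the model and the population be arbitrary. Fix $k$, $W\ge1$ and $\varepsilon,\delta\in(0,1)$. For a cap $b$, take*
$$N\ge\frac{8W^2}{\varepsilon^2}\Big((b+1)\ln(kn+1)+\ln\frac2\delta\Big).$$
*With probability at least $1-\delta$, the following hold simultaneously for all policies $\Pi$ with clause lengths at most $k$ and $w(\Pi)\le W$.*

*(a) Let $b=\lceil2W/\varepsilon\rceil$ and $\eta=\varepsilon/(2W)$. Outside a set of measure at most $\varepsilon$, every individual covered by some $c\in\Pi$ is covered by a clause of $\hat\Pi$ of length at most $|c|$. In particular, $F(\hat\Pi)\ge F(\Pi)-\varepsilon$.*

*(b) Let $b\ge1$ be arbitrary and let $\xi=\varepsilon/(4W)$. Run the algorithm for $\eta=\xi,2\xi,\dots,\lceil1/\xi\rceil\xi$, and keep the run with the largest empirical coverage. Then*
$$F(\hat\Pi)\ge\frac{b}{b+W}\,F(\Pi)-\varepsilon.$$

*Proof.* There are at most $(kn+1)^b$ choices of lists with at most $b$ entries in total. Each choice determines $kn+1$ sets, namely the sets $a^{-1}R_{t-1}\setminus R_t$ and the set $R_k\setminus A$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the measures $\hat\mu$ and $\mu$ differ by at most $\xi=\varepsilon/(4W)$ on all these sets. Assume that this holds.

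(a) Each entry adds more than $\eta$ to the empirical measure of the current set. So fewer than $1/\eta\le b$ entries are made, and every round ends at the threshold. Lemma 3.2 then applies with $\gamma=\eta+\xi\le\varepsilon/W$. Summing over $c\in\Pi$ proves (a).

(b) Let $\eta^*=F(\Pi)/(b+W)$, and consider a run with $\eta^*\le\eta\le\eta^*+\xi$. If this run makes $b$ entries, its empirical coverage exceeds $b\eta^*$. Otherwise every round ends at the threshold. Lemma 3.2 then shows that its true coverage is at least
$$F(\Pi)-(\eta^*+2\xi)W=b\eta^*-2\xi W.$$
In both cases the selected run has true coverage at least $b\eta^*-2\xi W-2\xi\ge b\eta^*-\varepsilon$. ∎

The theorem uses overlap only along the proper prefixes of the competing clauses. All other interventions are unrestricted.

The samples may also be nodes of a single network. Suppose that they have a dependency graph of maximum degree $\Delta$, and let $\mu$ be the average of their laws. Hoeffding's inequality then holds with its exponent divided by $\Delta+1$ [18]. So the theorem holds with $N$ multiplied by $\Delta+1$.

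More evaluations buy a smaller policy.

**Corollary 3.4.** *Assume $\kappa$-overlap, and fix $M$, $k$, $\kappa$, $\varepsilon$, $\delta$ and $1\le r\le k$. With $O(n^r\log n)$ evaluations one can find at most*
$$(4M\kappa^k/\varepsilon)^{\lceil k/r\rceil}$$
*clauses of length at most $k$. With probability at least $1-\delta$, their coverage is at least that of any $M$ clauses of length at most $k$, minus $\varepsilon$.*

*Proof.* Use $g=\lceil k/r\rceil$ lists whose entries are clauses of length at most $r$. In the list $J_g$, allow length at most $k-r(g-1)$. Cut each competing clause into blocks of length $r$, starting from its end, so that only its first block may be shorter. The $t$-th block from the end is then an allowed entry of $J_t$.

The proof of Lemma 3.2 applies block by block, and it uses only some of the terms of $w(c)$. The proof of Theorem 3.3(a) then applies with $W=M\kappa^k$, and with $(n+1)^r$ in place of $n$. Each list contributes a factor of at most $1+b\le4W/\varepsilon$ to the number of clauses. ∎

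### 3.5 Polynomial Budget for Independent Features

In this subsection $x=(u,x_1,\dots,x_d)$ has independent coordinates. The coordinate $u$ is immutable and arbitrary, and it may contain the graph. Each $x_j$ is discrete, and each of its values has probability at least $1/\kappa$. The interventions set one feature to one value, so $d\le n\le\kappa d$. A clause is then a partial assignment.

**Theorem 3.5.** *In this setting, let the model be arbitrary and let $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that returns $O(M^2/\varepsilon^2)$ clauses, each of length $O(k^3M^5/\varepsilon^5)$, with the following guarantee. With probability at least $1-\delta$, for every policy $\Pi$ of $M$ clauses of length at most $k$, the individuals covered by $\Pi$ but not by the output have measure at most $\varepsilon$. The algorithm uses $C\,d^2\log(d/\delta)$ samples and evaluations, where $C=\exp(\mathrm{poly}(k,M,1/\varepsilon,\log\kappa))$.*

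The plan is to smooth the model by random short clauses until the competing clause no longer changes it. The smoothing nearly preserves $\mu$ and nearly commutes with that clause. A recurrence argument then shows that the smoothing clauses reach some of the same people.

Write $v_c=v\circ c$. Norms and inner products are taken in $L^2(\mu)$.

#### 3.5.1 Finding a Clause That Changes a Function

**Lemma 3.6.** *Let $v:\mathcal X\to[0,1]$, let $K$ be a set of features, let $\tau\in(0,1)$ and put $\theta=\tau/(4k)$. Call a clause admissible if it avoids $K$ and has length at most $k$. There is a procedure that, with probability at least $1-\delta$, does one of the following:*

- *it returns an admissible $e$ with $\|v_e-v\|\ge\theta$;*
- *it returns "none", and $\|v_c-v\|\le\tau$ for every admissible $c$.*

*It uses $(\kappa/\tau)^{O(k^2)}d^2\log(d/\delta)$ samples and evaluations of $v$.*

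*Proof.* For each feature $i\notin K$ and each pair of values $y,y'$, let $\psi=(v_{i=y}-v_{i=y'})^2$.

We use the Efron–Stein decomposition $\mathbb E_u\psi=\sum_{U\subseteq[d]}\psi^U$ [15, Chapter 8]. Its terms are orthogonal, and $\psi^U$ depends only on the features in $U$. For an assignment $e$ to a set $S$ of features, $\mathbb E\psi_e=\sum_{U\subseteq S}\psi^U(e)$. Define
$$I_j=\sum_{U\ni j}2^{-|U|}\|\psi^U\|^2 .$$
Since $|U|2^{-|U|}\le1$, we have $\sum_jI_j\le1$.

These numbers can be estimated by sampling. Obtain $x'$ from $x$ by resampling $u$, and by resampling each feature with probability $1/2$. Then $\mathbb E\,\psi(x)\psi(x')=\sum_U2^{-|U|}\|\psi^U\|^2$. If feature $j$ is always resampled, this expectation decreases by exactly $I_j$.

*The procedure.* Let $\lambda=(\tau^2/2k^2)^2(8\kappa)^{-k}$. Estimate each $I_j$ within $\lambda/4$, and let $H$ contain the features whose estimate is at least $\lambda/2$. Then $|H|\le4/\lambda$, and $I_j\le\lambda$ outside $H$.

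The candidates are the admissible clauses on $H\cup\{i\}$, for all choices of $(i,y,y')$. For each candidate $e$, estimate $\|v_e-v\|^2$ within $\theta^2/2$. Return a candidate whose estimate is at least $3\theta^2/2$, or "none" if there is no such candidate. A returned clause satisfies $\|v_e-v\|\ge\theta$. Hoeffding's inequality gives the stated cost.

*Correctness of "none".* Suppose that $\|v_c-v\|>\tau$ for an admissible $c$ on a set $S$ of features. By independence, $\|v_c-v\|^2=\mathbb E_z\|v_c-v_z\|^2$, where $z$ is drawn from the marginal of $\mu$ on $S$. Choose $z$ with $\|v_c-v_z\|>\tau$, and change it into $c$ one feature at a time. Some step has norm greater than $\tau/k$. So there are $i\in S$, values $y,y'$, and an assignment $e$ to $S\setminus\{i\}$ with $\mathbb E\psi_e>\tau^2/k^2$.

Let $e'$ be the restriction of $e$ to $H$. The difference $\mathbb E\psi_e-\mathbb E\psi_{e'}$ is a sum of at most $2^k$ terms $\psi^U(e)$ with $U\not\subseteq H$. Each of them satisfies
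$$|\psi^U(e)|\le\kappa^{k/2}\|\psi^U\|\le(2\kappa)^{k/2}\sqrt\lambda .$$
The difference is therefore at most $\tau^2/(2k^2)$. Hence
$$\|v_{e',\,i=y}-v_{e',\,i=y'}\|^2=\mathbb E\psi_{e'}\ge\tau^2/(2k^2).$$
By the triangle inequality, one of these two candidates has squared distance at least $\tau^2/(8k^2)=2\theta^2$ from $v$. So the procedure does not return "none". ∎

#### 3.5.2 Generating the Pool

Set
$$\sigma=\frac\varepsilon M,\quad\tau=\frac{\sigma^2}8,\quad\theta=\frac\tau{4k},\quad m=\Big\lceil\frac8{\theta^2}\Big\rceil,\quad s=\Big\lceil\frac4\sigma\Big\rceil,$$
$$\zeta=\frac{\sigma^2}{32},\quad\beta=\frac\zeta{sm},\quad D=\Big\lceil\frac{k\kappa^k}{\beta^2}\Big\rceil.$$
These values satisfy $\beta\le\theta^2/4$ and $mk/D\le\zeta$.

> **Algorithm 2: Explore$(c_0)$**, first called with the empty clause
>
> 1. Set $\varphi=\mathbf 1_A\circ c_0$ and $v=\varphi$.
> 2. Set $K=\emptyset$. Call Lemma 3.6 on $(v,K)$ up to $D$ times, adding the features of each returned clause to $K$. At the first "none", go to step 4.
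> 3. The returned clauses $e_1,\dots,e_D$ form a *batch*. Replace $v$ by $\frac12v+\frac1{2D}\sum_iv_{e_i}$, and go to step 2.
> 4. Add to the pool every sequence of at most $sm$ clauses from the batches, with repetitions allowed, followed by $c_0$.
> 5. If $|c_0|<k$, call Explore on every extension of $c_0$ that assigns one further feature from $K$.

In the next two lemmas we assume that all calls to Lemma 3.6 succeed.

**Lemma 3.7.** *The averaging operator of a batch in step 3 changes the mean of any $[0,1]$-valued function by at most $\beta$. Each call to Explore completes at most $m$ batches.*

*Proof.* Let $\ell_i$ be the indicator that $x$ agrees with $e_i$, divided by the probability of that event. By independence, $\mathbb E\chi_{e_i}=\mathbb E[\chi\ell_i]$ for every bounded $\chi$. The clauses of a batch use disjoint features. So the $\ell_i$ are independent, with mean $1$ and variance at most $\kappa^k$. For $0\le\chi\le1$ this gives
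$$\Big|\frac1D\sum_i\mathbb E\chi_{e_i}-\mathbb E\chi\Big|\le\mathbb E\Big|\frac1D\sum_i\ell_i-1\Big|\le\sqrt{\kappa^k/D}\le\beta.\tag{1}$$
This proves the first claim.

Now apply convexity, the parallelogram law, and (1) with $\chi=v^2$. After step 3, the squared norm is at most
$$\frac1D\sum_i\Big(\frac{\|v\|^2+\|v_{e_i}\|^2}2-\frac{\|v-v_{e_i}\|^2}4\Big)\le\|v\|^2+\frac\beta2-\frac{\theta^2}4\le\|v\|^2-\frac{\theta^2}8 .$$
Since $\|\varphi\|\le1$, there are at most $8/\theta^2$ batches. ∎

**Lemma 3.8.** *Let $|c^*|\le k$, and let $G$ be any set with $\mu(G\cap(c^*)^{-1}A)\ge\sigma$. Then the pool contains a clause $c$ with $\mu(G\cap c^{-1}A)\ge\sigma^2/4$.*

*Proof.* Among the explored clauses contained in $c^*$, let $c_0$ be maximal. Put $c'=c^*\setminus c_0$, and consider the call Explore$(c_0)$. By maximality and step 5, $c'$ avoids the final set $K$. The last answer was "none", so the final function $v$ satisfies
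$$\|v_{c'}-v\|\le\tau.\tag{2}$$

Let $T$ be the product of the averaging operators of this call, so that $v=T\varphi$. If there is no batch, $T$ is the identity. We can write $T\chi(x)=\mathbb E\chi(Z(x))$, where the random clause $Z$ takes at most one member of each batch. By Lemma 3.7,
$$|\mathbb E\,T^t\chi-\mathbb E\chi|\le sm\beta=\zeta\qquad\text{for }0\le t\le s\text{ and }0\le\chi\le1.\tag{3}$$

*Recurrence.* Let $h=\mathbf 1_G\,\varphi_{c'}$. This is the indicator of $G\cap(c^*)^{-1}A$, so $\mathbb Eh\ge\sigma$. Draw $X_0\sim\mu$, and obtain $X_1,\dots,X_{s-1}$ by applying independent copies of $Z$ in turn. Put $Y=\sum_jh(X_j)$. By (3), $\mathbb EY\ge\frac{31}{32}s\sigma>3$. Therefore
$$\mathbb E\,Y(Y-1)\ge(\mathbb EY)^2-\mathbb EY\ge\tfrac23(\mathbb EY)^2\ge0.6\,s^2\sigma^2 .$$
So some pair $i<j$ has $\mathbb E\,h(X_i)h(X_j)\ge0.6\,\sigma^2$. Put $t=j-i\ge1$. That expectation equals $\mathbb E\,T^i(h\cdot T^th)$. Using (3) again, we obtain
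$$\langle\mathbf 1_G,T^t(\varphi_{c'})\rangle\ge\langle h,T^th\rangle\ge0.6\,\sigma^2-\zeta\ge\sigma^2/2.\tag{4}$$

*Removing $c'$.* At most $k$ members of each batch share a feature with $c'$. So $Z$ commutes with $c'$, except with probability at most $mk/D\le\zeta$. It follows that, pointwise,
$$T(\varphi_{c'})\le v_{c'}+\zeta\le T\varphi+|v_{c'}-v|+\zeta .$$
Apply $T^{t-1}$ to both sides and integrate over $G$. By (2), (3) and (4),
$$\langle\mathbf 1_G,T^t\varphi\rangle\ge\sigma^2/2-\tau-2\zeta\ge\sigma^2/4 .$$
The left side is an average of $\mu(G\cap c^{-1}A)$ over clauses $c$ that were added in step 4. ∎

#### 3.5.3 Greedy Selection

*Proof of Theorem 3.5.* Run Algorithm 2. Then draw a fresh sample on which every marginal coverage gain within the pool is accurate to $\sigma^2/16$. Add pool clauses greedily while the estimated gain is at least $3\sigma^2/16$.

Each selected clause has true gain at least $\sigma^2/8$, so at most $8/\sigma^2$ clauses are selected. Each has length at most $k(sm+1)=O(k^3/\sigma^5)$.

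Let $G$ be the set of at-risk individuals left uncovered. At termination, every pool clause covers less than $\sigma^2/4$ of $G$. By Lemma 3.8, every clause of length at most $k$ covers less than $\sigma$ of $G$. So any $M$ such clauses cover less than $M\sigma=\varepsilon$ of $G$.

There are at most $(1+Dk\kappa)^k$ calls to Explore. Each makes at most $(m+1)D$ calls to Lemma 3.6, and adds at most $(mD+1)^{sm}$ clauses to the pool. One evaluation of $v$ takes at most $(D+1)^m$ evaluations of the model. We use fresh samples in each call and divide $\delta$ among the calls and the final sample. This gives the stated cost and success probability. ∎

## 4 Lower Bounds

Both bounds apply to adaptive randomized algorithms with unlimited computation. All parameters other than $n$ and $d$ are fixed.

### 4.1 General Interventions

Here each individual is a record of bits. The algorithm knows the model and the interventions, and it pays only for the bits of sampled records that it reads. Evaluating the model after a clause takes at most $k$ reads.

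**Theorem 4.1.** *Fix $\kappa\ge2$ and positive integers $M,L,r,s,q$ with $q\ge r$. Let $k=s+q+r+2$, and let $n\to\infty$ through multiples of $M$. There is a random instance with $\kappa$-overlap in which some $M$ clauses of length $k$ have coverage at least $1/16$. If an algorithm reads $o(n^{r+1})$ bits and returns at most $L$ clauses of any length, then with probability $1-o(1)$ its coverage is at most*
$$\frac1{64}+\frac L8\,(M\kappa^s)^{-q/r}.$$

*Proof.* **States.** Identify the interventions with the letters $[n]$. A state of level $t<k$ assigns a bit $\omega(z)$ to each nonempty word $z$ of length at most $k-t$. The letters of $z$ are said to occupy the positions $t+1,t+2,\dots$. Level $k$ has a single state, which is the only safe one. There is also a dead state $\bot$. The algorithm is told the level of each sample.

If $\omega(a)=1$, intervention $a$ sends $\omega$ to the state $z\mapsto\omega(az)$ of the next level. Otherwise it sends $\omega$ to $\bot$. It also sends the safe state and $\bot$ to $\bot$. Thus a clause covers a state of level $t$ exactly when it has length $k-t$ and all its nonempty prefixes have bit $1$.

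**Population.** Split $[n]$ into $M$ equal groups. Draw a secret word $c^j$ of length $k$, with independent uniform letters from group $j$. Put $\rho=(M\kappa^s)^{-1/r}$. Define a law $Q_t$ on level $t$ by three rules.

- A word that ends at a position at most $k-q$ has bit $1$.
- Suppose that the last $r+1$ letters of a word occupy positions above $k-q$, and agree there with a secret word. Then its bit is copied from the word obtained by deleting its last $r$ letters.
- All other bits are independent and equal $1$ with probability $\rho$. We call them *free*.

If $\omega\sim Q_t$, then the state $z\mapsto\omega(az)$ has law $Q_{t+1}$. Indeed, the two sets of rules differ only at a word $z$ of length $r$ whose bit is copied from $\omega(a)$. There is at most one such word, because $a$ determines the group. The bit $\omega(a)$ is then free, and it is independent of the other free bits. Hence, away from $\bot$, the image of $Q_t$ under $a$ is at most $Q_{t+1}$.

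For $t\le s$, let $E_j$ be the event that the bits along $c^j$ at positions $k-q+1,\dots,k-q+r$ all equal $1$. This event has probability $\rho^r$. By the copying rule, it forces every bit along $c^j$ to be $1$. Put $Q_t^j=Q_t(\cdot\mid E_j)$ and $\bar Q_t=\frac1M\sum_jQ_t^j$. Give level $t$ the measure
$$\nu_t=\begin{cases}\kappa^{-t}(\bar Q_t+tQ_t),&t<s,\\ 2\kappa^{s-t}Q_t,&s\le t\le k.\end{cases}$$
Each level has mass at most $2$, and all levels together have mass at most $8$. Give $\bot$ enough mass to bring the total to $16$, and divide by $16$ to obtain $\mu$. The secret words cover all of level $0$, which has probability $1/16$.

**Overlap.** The state $\bot$ has probability at least $1/2$, so the condition holds there. No state is sent to level $0$. For $t\ge s$, the image of $\nu_t$ on the next level is at most $\kappa\nu_{t+1}$, by the property of $Q_t$ above.

Now let $t<s$, and let $a$ lie in group $j$. Subtrees under different first letters are independent. So $a$ sends $Q_t^i$ to $Q_{t+1}^i$ if $a$ is letter $t+1$ of $c^i$, and to $Q_{t+1}$ otherwise. The image of $\nu_t$ is therefore at most
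$$\kappa^{-t}\Big(\frac1MQ_{t+1}^j+(t+1)Q_{t+1}\Big).$$
If $t+1<s$, this is at most $\kappa\nu_{t+1}$. If $t+1=s$, we use $Q_s^j\le\rho^{-r}Q_s=M\kappa^sQ_s$. The image is then at most $\kappa^{1-s}(\kappa^s+s)Q_s\le2\kappa Q_s=\kappa\nu_s$.

**Hiding.** Call a word *clean* if no $r+1$ consecutive letters agree with a secret word at their positions. Prefixes of clean words are clean. The bit of a clean word is never a copy. It is not involved in any $E_j$, because the words in $E_j$ begin with at least $k-q-s>r$ secret letters.

So, given the level, the bits of clean words are independent. Each equals $1$ with probability $1$ or $\rho$, according to the position where the word ends.

Consider an ideal run in which all bits have this independent law. The real and ideal runs can be coupled until a word that is not clean is read. The ideal run is independent of the secret words. A fixed word fails to be clean with probability at most $k(M/n)^{r+1}$. Hence, with probability $1-o(1)$, the two runs agree and every returned clause of length $\ell\le k$ is clean as a word of level $k-\ell$. Longer clauses cover nobody.

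A clean clause of length $\ell\ge q$ covers a fraction $\rho^q$ of one level, so its coverage is at most $\rho^q/8$. Shorter clauses reach only the levels above $k-q$. These levels have total probability at most $\frac1{16}\cdot4\cdot2^{-(r+3)}\le\frac1{64}$. ∎

To come within $1/32$ of the best $M$ clauses, an algorithm therefore needs $L\ge\frac18(M\kappa^s)^{q/r}$. For $k\ge9r$, take $q=\lceil k/3\rceil$, which leaves $s\ge k/4$. Together with Corollary 3.4, this shows that the optimal number $L^*$ of clauses with $\tilde O(n^r)$ evaluations satisfies
$$\tfrac18\,(M\kappa^{k/4})^{k/(3r)}\;\le\;L^*\;\le\;(128\,M\kappa^k)^{\lceil k/r\rceil}.$$
Thus $L^*=(M\kappa^k)^{\Theta(k/r)}$.

Taking $s=1$ instead determines the exponent of $M$ up to an additive constant. For $k\ge5$, every algorithm with $o(n^2)$ reads needs at least $M^{k-4}/8$ clauses. Algorithm 1 uses $O(M^k)$ clauses for fixed $k$ and $\kappa$.

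### 4.2 Dependent Binary Features

The interventions above do not commute. The next result uses ordinary feature assignments, and the algorithm may evaluate the model at any point. It shows that overlap cannot replace independence in Theorem 3.5.

**Theorem 4.2.** *Fix positive integers $r,m,L$, let $k=rm$, and let $d\to\infty$. There is a random instance with $md$ binary features, one immutable attribute and $90r$-overlap, in which one clause of length $k$ has coverage at least $1-2e^{-m/50}$. If an algorithm uses $o(d^{r/2})$ samples and evaluations and returns a policy of cost at most $L$, then with probability $1-o(1)$ its coverage is at most $Le^{-m/13}$.*

*Proof.* An individual is $(u,z_1,\dots,z_m)$, with $u\in[d^2]$ immutable and $z_t\in\{0,1\}^d$. For each block $t$, draw a secret set $S_t\subseteq[d]$ of size $r$ uniformly. Two points of block $t$ are *partners* if they agree outside $S_t$, one is all $0$ on $S_t$, and the other is all $1$ on $S_t$.

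Draw independent tables $g_{u,t}:\{0,1\}^d\to\{0,1\}$, each uniform subject to partners receiving opposite bits. Let $\pi$ be the product law on $\{0,1\}^d$ with bias $p=1/(10r)$. Define
$$\mu(u,z)\propto\prod_t\pi(z_t)\,9^{-g_{u,t}(z_t)},\qquad A=\Big\{\sum_tg_{u,t}(z_t)\ge0.7m\Big\}.$$
Each value of each feature has conditional probability at least $p/9$. This gives $90r$-overlap.

**Coverage.** Given the secret sets, the coverage of a clause is a ratio of two averages over $u$. The terms of each average are independent and lie in $[0,1]$, and the denominator is at least $9^{-m}$. There are only $3^{md}$ partial assignments. By Hoeffding's inequality, with probability $1-o(1)$ all these ratios are within $o(1)$ of the ratios of the expectations.

The ratio of the expectations is the coverage under the following law. The blocks are independent, and $z_t\sim\pi$. The table bit at $z_t$ equals $1$ with probability $0.1$, independently of $z_t$. The bit at any other point, except the partner of $z_t$, is fair.

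The secret clause sets every $S_t$ to all ones. It makes the bit of block $t$ equal to $1$ with probability at least $0.9(1-p)^r\ge0.81$. By Hoeffding's inequality, its coverage is at least $1-e^{-2(0.11)^2m}-e^{-2(0.6)^2m}$. This is greater than $1-2e^{-m/50}$.

Call a clause *clean* if there is no $t$ for which it assigns all of $S_t$. A clean clause never moves a block to its partner. So it leaves each bit equal to $1$ with probability at most $1/2$. Its coverage is at most $e^{-2(0.2)^2m}<e^{-m/13}$.

Both inequalities are strict, so they hold for $\mu$ itself with probability $1-o(1)$. Conditioning the instance on this event changes the probabilities below by $o(1)$.

**Hiding.** One evaluation reads $m$ table entries. A sample can be generated by rejection, using at most $m9^m$ reads in expectation. By Markov's inequality, with probability $1-o(1)$ the run makes at most $R$ reads, for some $R=o(d^{r/2})$.

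Couple the run with an ideal run on fully independent tables. The two agree until two partners in one table are read. The ideal run is independent of the secret sets, so this happens with probability at most $R^2/\binom dr+o(1)=o(1)$. For the same reason, its output contains a clause that is not clean with probability at most $m\binom Lr/\binom dr=o(1)$. The output has at most $L$ nonempty clauses, and the bound follows. ∎

Given any polynomial bound on the number of evaluations, choose $r$ larger than twice its degree. Matching one clause of $k$ literals then requires cost $e^{\Omega(k/r)}$.

## 5 Discussion

### 5.1 Real-World Intervention Design

The output of Algorithm 1 is a tiered program. The list $J_1$ contains interventions that work alone. Each later list contains interventions that prepare people for the earlier lists. A counterfactual for a new individual is found by searching the lists, at a cost that does not depend on $n$.

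Theorem 3.3(b) respects a budget exactly if each list entry is paid for once. For example, take independent fair bits and a competing DNF of cost $B$ whose clauses have at most two literals. Its weight is at most $1.5B$. So $B$ entries reach 40% of its coverage, less $\varepsilon$, for every model. The clauses that [1] reports in its constrained study all have at most two literals.

### 5.2 Limitations

Under the cost of [1], which charges for every literal of every clause, our policies exceed the competing budget. Section 4 shows that this is unavoidable under overlap alone. The bounds match for general interventions. For feature assignments a gap remains between Corollary 3.4 and Theorem 4.2. The lower bounds use specially constructed instances, so small GNNs with known weights may be easier.

The constants in Theorem 3.5 are far too large for practical use, and we report no experiments. Coverage concerns the predictions of the model, with one individual treated at a time. It establishes no causal effect, and it ignores interference when neighbors are treated together.

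## 6 Conclusion

Selecting among node-level counterfactuals can miss almost all of the attainable coverage. Applying greedy coverage after every step removes this failure for arbitrary models, provided that the population has overlap and the policy is allowed to grow. For general interventions, this simple method needs essentially the least growth that its number of evaluations permits. For independent discrete features, polynomial growth suffices if clauses may be longer. It remains open whether a budget of $O(B)$ suffices in that setting for fixed $\varepsilon$.
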